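# The Price of a Third Class: Sharp Optimality Gaps for Graph-Based Lipschitz Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan, Al Makdah and Pasqualetti train robust models by imposing a Lipschitz constraint on the $n$ vertices of a graph in the input space. They ask how far the result is from the optimum of the continuum problem. We determine the dependence of this gap on $n$ for the squared loss on the cube $[0,1]^d$, $d\ge3$. For two classes with Lipschitz class probabilities, the scheme is second-order accurate: its gap is $n^{-2/d}$ up to logarithms. This fails with three classes. We construct a real-analytic three-class problem on which every interpolation that keeps the Lipschitz certificate has a gap of order at least $n^{-2/(2d-1)}$. We prove a matching upper bound for all regression functions of bounded variation, with a constant independent of the number of classes. Thus a third class raises the number of vertices needed for accuracy $\varepsilon$ from about $\varepsilon^{-d/2}$ to $\varepsilon^{-(d-1/2)}$, and further classes leave the exponent unchanged.

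## 1 Introduction

A bound on the Lipschitz constant of a model certifies its robustness to perturbations of the input. Let $\mathbb X=[0,1]^d$ with $d\ge2$, let $\mathbb Y\subset\mathbb R^m$ be compact and convex, and let $\sigma$ be a distribution on $\mathbb X\times\mathbb Y$. The least squared loss compatible with the certificate $\alpha>0$ is
$$
J=\min_{\operatorname{lip}(f)\le\alpha}L(f),\qquad L(f)=\mathbb E_{(x,y)\sim\sigma}|f(x)-y|^2. \tag{1}
$$
In classification, $\mathbb Y$ is the probability simplex and $y$ is one of its corners. Two classes amount to $m=1$, and three classes to $m=2$.

The scheme of [1] selects distinct vertices $X_1,\dots,X_n\in\mathbb X$ and assigns each input $x$ to its nearest vertex $Tx$. It then chooses values $v(X_i)=v_i\in\mathbb R^m$ by solving
$$
\widehat J=\min\big\{\widehat L(v\circ T):\ |v_i-v_j|\le\alpha|X_i-X_j|\ \text{ for all } i,j\big\}. \tag{2}
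$$
Here $\widehat L$ is the empirical loss on $N$ independent samples, drawn independently of the vertices. We allow $N=\infty$, meaning $\widehat L=L$.

To carry the certificate to all inputs, the solution must be interpolated. We call $f:\mathbb X\to\mathbb Y$ a *certified model* if it is $\alpha$-Lipschitz and its vertex values solve (2). Certified models exist, by Kirszbraun's theorem [2] and projection onto $\mathbb Y$. The optimality gaps of the best and the worst interpolation are
$$
\Gamma^-=\inf_{f\text{ certified}}L(f)-J,\qquad \Gamma^+=\sup_{f\text{ certified}}L(f)-J.
$$
The conclusion of [1] asks for the optimality gap at finite $n$ and $N$, and for its dependence on the interpolation and the graph. For $N=\infty$ and random vertices, the Lipschitz bound alone gives a gap of order at most $n^{-1/d}$. For smooth data one might expect the second-order rate $n^{-2/d}$.

**Contributions.** We show that this expectation is correct for two classes and wrong for three.

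- Section 2 gives an analytic three-class problem with $\mathbb E\Gamma^-\ge cn^{-2/(2d-1)}$. No choice of interpolation or edge set avoids this loss, and evenly spaced vertices suffer it too.
- Section 3 proves that $\mathbb E\Gamma^+\le Cn^{-2/(2d-1)}$ for $d\ge3$, every $m$, and every regression function of bounded variation, once $N$ is slightly superlinear in $n$.
- Section 4 proves the rate $n^{-2/d}$, up to logarithms, for $m=1$.

The same rates govern the error $|\widehat J-J|$ in the computed tradeoff between loss and robustness.

**Related work.** Training on finitely many points followed by Lipschitz extension was studied for scalar outputs in [3, 4] and for vector outputs in [5]. Those analyses use uniform bounds over the Lipschitz ball, which cannot improve on the first-order rate $n^{-1/d}$ of Dudley [6]. We know of no earlier improvement of that rate for (2), and of no earlier separation between scalar and vector outputs in its rate of convergence.

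The closest results concern optimal transport. Chizat et al. [7] and Manole and Niles-Weed [8] use convexity or semiconcavity of scalar potentials to obtain the rate $n^{-2/d}$ for empirical transport costs. For $d\ge5$, this includes the 1-Wasserstein distance between measures with separated supports [8, Corollary 3]. Section 4 adapts their idea, and Section 2 shows that its conclusion fails for vector potentials.

Our upper bound uses the divergence form of transport duality for vector measures, for which see Ciosmak [9]. It also uses the known device of inserting translates into a duality gap [10]. The thin cylinders in our lower bound have the proportions used to count random points on curves of bounded curvature in [11].

**Notation.** We write $\mu$ for the input distribution and its density, $\eta(x)=\mathbb E[y\mid x]$ for the regression function, and $f^*$ for the minimizer of (1). The Voronoi cells are $V_i=T^{-1}(X_i)$, and the covering radius is $h=\sup_{\mathbb X}|Tx-x|$. Throughout, we assume that for some $M\geq1$,
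$$
M^{-1}\le\mu\le M,\qquad \operatorname{lip}(\mu)\le M,\qquad \max_{y\in\mathbb Y}|y|\le M,\qquad |D\eta|\big((0,1)^d\big)\le M, \tag{3}
$$
where $|D\eta|$ is the total variation measure. Positive constants $c,C$ depend only on $d,M,\alpha$ unless stated otherwise.

## 2 Fundamental lower bound for three classes

In this section we bound the gap of the best interpolation from below. A set of $n$ vertices is *$K$-quasi-uniform* if $h\le Kn^{-1/d}$ and all pairwise distances are at least $n^{-1/d}/K$. Regular grids are an example.

**Theorem 2.1 *(Lower bound under every interpolation).*** *Let $d\ge2$ and $\alpha=1/4$. There are three-class distributions $\sigma_\theta$, indexed by unit vectors $\theta\in\mathbb R^d$, with uniform inputs and positive real-analytic class probabilities, such that for all $n\ge C$ and $Cn\le N\le\infty$,*
$$
\mathbb E\,\Gamma^-\ge c\,n^{-2/(2d-1)},\qquad J-\mathbb E\widehat J\ge c\,n^{-2/(2d-1)}.
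$$
*This holds in both of the following cases:*

1. *Random vertices: the vertices are independent and uniform, and $\theta$ is arbitrary.*
2. *Quasi-uniform vertices: the vertices form any $K$-quasi-uniform set, and $\theta$ lies outside an exceptional set, depending on the vertices, of normalized spherical measure at most $1/10$. Here $c,C$ also depend on $K$.*

Removing edges from the graph does not help. If a minimizer with fewer constraints has an $\alpha$-Lipschitz interpolant, then it is feasible for (2), and so it solves (2). Also, [1] writes the constraint in a second form, using the Hilbert–Schmidt norm of $\nabla f$, which is stronger when $m\ge2$. Our $f^*$ has a gradient of rank one, so it is optimal for both forms and the lower bound applies to both.

The example is explicit. Dilate the simplex by $4$, so that $\alpha$ becomes $1$, and identify it with a triangle in $\mathbb C$ centered at $0$. Its inradius is $4/\sqrt6>3/2$. Set
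$$
\lambda(x)=\prod_{k=1}^dx_k(1-x_k),\qquad \eta(x)=\big(1+\lambda(x)-\mathrm i\,\partial_\theta\lambda(x)\big)e^{\mathrm i\theta\cdot x}. \tag{4}
$$
Then $|\eta|\le3/2$, and we take the barycentric coordinates of $\eta$ as the class probabilities. The minimizer is $f^*(x)=e^{\mathrm i\theta\cdot x}$, and $\lambda$ plays the role of its Lagrange multiplier.

The exponent has a geometric explanation. The map $f^*$ saturates the constraint along lines, which it sends to circular arcs. A certified model must send each active edge to a straight segment. Over a length $a$, an arc and its chord differ by about $a^2$, and this discrepancy persists in a cylinder of length $a$ and radius about $a^2$. A typical vertex has no neighbor in such a cylinder until $na^{2d-1}$ is of order one. Appendix B turns this into a loss of order $a^2$.

## 3 Matching upper bound for any number of classes

We now show that no distribution satisfying (3) gives a worse exponent in $n$.

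**Theorem 3.1 *(Sharp optimality gap).*** *Let $d\ge3$, let $m$ be arbitrary, and draw the vertices independently from $\mu$. Then*
$$
\mathbb E\,\Gamma^++\mathbb E|\widehat J-J|\le C\Big(n^{-2/(2d-1)}+n^{-1/d}\sqrt{n/N}\Big),
$$
*where $C$ does not depend on $m$.*

The first term dominates when $N\ge n^{1+2/(d(2d-1))}$. In that range, Theorems 2.1 and 3.1 agree up to constants.

The quadrature error $L(f\circ T)-L(f)$ can be of order $n^{-1/d}$ for some Lipschitz maps. The main step is to show that all such maps have a large excess loss.

**Theorem 3.2 *(Quadrature error relative to excess loss).*** *In the setting of Theorem 3.1, there is a random variable $W\geq0$, depending on the vertices, such that $\mathbb EW\le Cn^{-2/(2d-1)}$ and*
$$
|L(f\circ T)-L(f)|\le\tfrac12\big(L(f)-J\big)+W
$$
*simultaneously for all $\alpha$-Lipschitz maps $f:\mathbb X\to\mathbb R^m$.*

The proof uses a dual solution of (1) in two ways. Where its mass is large, it restricts the oscillation of $f$ along one input direction. Where its mass is small, it restricts the oscillation of the output component parallel to the residual $\eta-f^*$. The mass cancels when the two estimates are combined. We therefore need no regularity or positive lower bound for the multiplier.

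For example, the theorems cover deterministic labels whose class regions have total perimeter bounded by a constant. This includes $d$-dimensional versions of the checkerboard in [1], with any number of colors.

## 4 Second-order accuracy for two classes

For scalar outputs the obstruction of Section 2 disappears, for every vertex set.

**Theorem 4.1 *(Scalar outputs).*** *Let $m=1$, $N=\infty$ and $\operatorname{lip}(\eta)\le M$. For every vertex set with $h\le1/2$,*
$$
\Gamma^++|\widehat J-J|\le Ch^2\log^2(1/h).
$$

For random or quasi-uniform vertices, this is $n^{-2/d}$ up to logarithms. The power cannot be improved for $\Gamma^+$. Take $\alpha=1$, $\mathbb Y=[-1,1]$ and $\eta=0$. Then $f(x)=|Tx-x|$ is a certified model. It exceeds $cn^{-1/d}$ on half of the cube, so its gap is at least $cn^{-2/d}$.

## 5 Conclusion

For $d\ge3$ and enough data, the worst-case gap of scheme (2) with random vertices is of exact order $n^{-2/(2d-1)}$ as soon as there are three classes. Bounded variation suffices for this rate, and analyticity does not improve it. In high dimension, the required number of vertices is nearly the square of the number needed for two classes.

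For $d=2$ and $m\ge2$ we have proved the lower bound but no matching upper bound. We do not claim that the term involving $N$ in Theorem 3.1 is sharp. Our lower bound also leaves open the use of strongly anisotropic vertex sets chosen with the help of the labels.

## Appendix A. Mathematical preliminaries

We rescale the outputs so that $\alpha=1$, and put $s=n^{-1/(2d-1)}$. Lipschitz maps on $\mathbb X$ are extended to $\mathbb R^d$ by composition with the projection onto $\mathbb X$. A dot denotes the real inner product, also on $\mathbb C$.

**Excess loss.** The minimizer $f^*$ exists and is unique, by compactness and strict convexity. It takes values in $\mathbb Y$, since projection onto $\mathbb Y$ increases neither the loss nor the Lipschitz constant. Let $g=\mu(\eta-f^*)$ on $\mathbb X$ and $g=0$ elsewhere. By (3), $\|g\|_\infty+|Dg|(\mathbb R^d)\le C$. Define
$$
\mathcal D(f)=\int g\cdot(f^*-f)\,dx,\qquad \mathcal E(f)=\int g\cdot(f\circ T-f)\,dx.
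$$
Expanding the square gives, for every bounded measurable $f$,
$$
L(f)-J=\|f-f^*\|_{L^2(\mu)}^2+2\mathcal D(f). \tag{5}
$$
Optimality of $f^*$ gives $\mathcal D(f)\ge0$ for 1-Lipschitz $f$. For such $f$ we have $|f\circ T-f|\le h$, so applying (5) to $f$ and $f\circ T$ yields
$$
|L(f\circ T)-L(f)|\le\tfrac12\|f-f^*\|_{L^2(\mu)}^2+3h^2+2|\mathcal E(f)|. \tag{6}
$$

**Voronoi quadrature.** Almost everywhere on $\mathbb X$, the field $x-Tx$ is the gradient of $\frac12\min\{h,\min_i|x-X_i|\}^2$. Integration by parts therefore gives, for every vector field $F$ of bounded variation that vanishes outside $\mathbb X$,
$$
\Big|\int F\cdot(Tx-x)\,dx\Big|\le Ch^2|DF|(\mathbb R^d). \tag{7}
$$
For smooth $\phi$, Taylor's formula and (7) with $F=(\nabla\phi)^{\mathsf T}g$ imply
$$
|\mathcal E(\phi)|\le Ch^2\big(\|\nabla\phi\|_{L^\infty(\mathbb X)}+\|\nabla^2\phi\|_{L^\infty(\mathbb X)}\big). \tag{8}
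$$

**Random vertices.** A ball of radius $t\le\sqrt d$ centered in $\mathbb X$ contains no vertex with probability at most $e^{-cnt^d}$. Put $b=C_1(\log n/n)^{1/d}$ with $C_1$ large. A union bound over a net gives, for $n\ge2$,
$$
\mathbb P(h>b)\le1/n,\qquad \mathbb Eh^2\le Cb^2=o(s^2). \tag{9}
$$

## Appendix B. Proof of Theorem 2.1 (Lower bound)

*(i) The continuum minimizer.* Put $f^*=e^{\mathrm i\theta\cdot x}$. By (4), $\eta-f^*=-\partial_\theta(\lambda\,\partial_\theta f^*)$. Since $\lambda$ vanishes on $\partial\mathbb X$, every 1-Lipschitz $f$ satisfies
$$
\mathcal D(f)=\int_{\mathbb X}\lambda\,\omega_f\,dx,\qquad 
\omega_f:=1-\partial_\theta f^*\cdot\partial_\theta f\ \ge\ \tfrac12|\partial_\theta(f-f^*)|^2. \tag{10}
$$
The expansion (5) now confirms that $f^*$ is the minimizer.

*(ii) The cost of an active edge.* Define the cylinder
$$
P_a=\{x:\ |\theta\cdot x|\le a,\ \ |x-(\theta\cdot x)\theta|\le a^2\}.
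$$

**Lemma B.1.** *There is $c_1=c_1(d)>0$ with the following property. If $0<a\le c_1$, the map $f:P_a\to\mathbb C$ is 1-Lipschitz, and $|f(z)-f(0)|=|z|$ for some $z\in\partial P_a$, then*
$$
\int_{P_a}\omega_f\,dx\ge c_1a^{2d+1}.
$$

*Proof.* By rotation we may fix $\theta$. Suppose there is a sequence of such maps with $a\to0$ and $\int_{P_a}\omega_f=o(a^{2d+1})$. We suppress the sequence index. For $|t|\le1$ and $w\perp\theta$ with $|w|\le1$, define real functions $p,q$ by
$$
f(at\theta+a^2w)=1+a^2p(t,w)+\mathrm i\big(at+a^3q(t,w)\big).
$$
If $\Delta$ denotes the difference between two points, the Lipschitz condition reads
$$
(\Delta p)^2+2\,\Delta t\,\Delta q+a^2(\Delta q)^2\le|\Delta w|^2. \tag{11}
$$

Pass to a subsequence such that, for almost every $w$, the integral of $\omega_f$ along the segment $\{at\theta+a^2w:|t|\le1\}$, with respect to length, is $o(a^3)$. Call these $w$ regular, and let $u=f-f^*$. On a regular segment, (10) and Cauchy–Schwarz give $\int|\partial_\theta u|=o(a^2)$. Moreover, $\partial_\theta f^*\cdot\partial_\theta u=-\omega_f$ and $|\partial_\theta f^*-\mathrm i|\le a$, so $\int|\operatorname{Im}\partial_\theta u|=o(a^3)$. Expanding $f^*$, we obtain for each regular $w$, uniformly in $t$,
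$$
p(t,w)=p(0,w)-\frac{t^2}2+o(1),\qquad q(t,w)=q(0,w)-\frac{t^3}6+o(1). \tag{12}
$$

We next show that the offsets in (12) are asymptotically independent of $w$. Take regular $w,w'$ with $0<|w-w'|\le1$, and set
$$
A=q(0,w')-q(0,w),\qquad B=p(0,w')-p(0,w).
$$
By (11), $|B|\le1$. Let $t_0\in\{0,1/2\}$ and $\delta=\pm|w-w'|^{1/2}$. Applying (11) and (12) to $(t_0-\delta/2,w)$ and $(t_0+\delta/2,w')$ gives
$$
B^2+2\delta(A-t_0B)-\delta^4/12\le\delta^4+o(1).
$$
Using both signs of $\delta$, we get $\limsup|A-t_0B|\le|w-w'|^{3/2}$. The left side is subadditive along chains of regular points. Any two regular points are joined by a chain of $k$ steps of length $O(1/k)$, for every $k$, so the left side is zero. The two values of $t_0$ give $A,B\to0$.

After adding constants to the maps, we thus have $p\to-t^2/2$ and $q\to-t^3/6$ on every regular segment. This convergence is uniform on $\{|t|\le1/2,\ |w|\le1\}$. Indeed, (11) shows that $p$ is 1-Lipschitz in $w$, and that for $|w-w'|\le\delta\le1/2$,
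$$
q(t+\delta,w')-\delta/2\le q(t,w)\le q(t-\delta,w')+\delta/2.
$$
It suffices to take $w'$ in a finite $\delta$-net of regular points and then let $\delta\to0$.

Finally, the hypothesis implies $|f(z/2)-f(0)|=|z|/2$, so (11) is an equality for this pair. Along a subsequence, the coordinates of $z/2$ converge to some $(t,w)$ with $\max\{|t|,|w|\}=1/2$. The equality becomes $t^4/4-t^4/3=|w|^2$, which is impossible. ∎

The lemma also holds on translates of $P_a$, because a translation multiplies $f^*$ by a unit complex number.

*(iii) Many vertices are isolated.* Let $a=\epsilon s$, where $\epsilon>0$ is a small constant, and let $\mathbb X'=[1/4,3/4]^d$. Call $X_i$ *isolated* if it lies in $\mathbb X'$ and no other vertex lies in $X_i+2P_a$ or within distance $\epsilon n^{-1/d}$ of $X_i$. Let $G$ be the number of isolated vertices. Their cylinders $X_i+P_a$ are disjoint, and their cells have volume at least $c/n$.

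For random vertices, the excluded region has volume at most $C\epsilon^d/n$. A union bound gives $\mathbb EG\ge cn$ when $\epsilon$ is small.

For quasi-uniform vertices, take $\epsilon<1/K$ and choose $\theta$ uniformly at random. The event $X_j-X_i\in2P_a$ requires $|X_j-X_i|\le3a$, and it has probability at most $C(a^2/|X_j-X_i|)^{d-1}$. At most $CnR^d$ other vertices lie within distance $R$ of $X_i$. Summing over dyadic $R\le3a$, a vertex of $\mathbb X'$ fails to be isolated with probability at most
$$
Cna^{2d-1}=C\epsilon^{2d-1}\le1/20.
$$
For large $n$, the bound on $h$ forces $\mathbb X'$ to contain at least $cn$ vertices. By Markov's inequality, $G\ge cn$ for at least nine tenths of the directions.

Fix this $\epsilon$. In the next two steps we condition on the vertices, take $n$ large, and assume $h\le h_0$ for a small constant $h_0$.

*(iv) The gap of a certified model.* Choose $c_0>0$ with $\lambda\ge4c_0$ on $\mathbb X'$, and let $X_i$ be isolated. Since $|\eta-f^*|\ge\lambda$, the population mean of the labels in $V_i$ is at distance at least $3c_0$ from $f^*(X_i)$. The expected number of samples in $V_i$ is at least $cN/n$. For $N\ge Cn$, Chebyshev's inequality therefore shows that, with probability at least $1/2$, the cell contains samples and their mean label $\widehat y_i$ satisfies
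$$
|\widehat y_i-f^*(X_i)|\ge2c_0.
$$
For $N=\infty$ this holds with the population mean. Let $G'$ count the isolated vertices with this property, so that $\mathbb EG'\ge G/2$.

Let $f$ be any certified model. If $\|f-f^*\|_\infty\ge c_0$, then $L(f)-J\ge c$, by (5) and the Lipschitz bound. Otherwise, $f(X_i)\ne\widehat y_i$ at each of the $G'$ vertices. Some constraint at $X_i$ is then active, since otherwise moving $v_i$ toward $\widehat y_i$ would lower the objective in (2).

The map $f$ preserves distances along the active edge, and this edge leaves $X_i+P_a$. Thus Lemma B.1 applies to $G'$ disjoint cylinders, on which $\lambda\ge c$. By (5) and (10), in both cases
$$
L(f)-J\ge cG'a^{2d+1}\ge cs^2G'/n.
$$
Hence the conditional expectation of $\Gamma^-$ is at least $cs^2G/n$.

*(v) The discrete optimal value.* Let $\delta=c_2a^2$ with $c_2$ small. Set $v_i=(1+\delta)f^*(X_i)$ at isolated vertices and $v_i=f^*(X_i)$ elsewhere. To check feasibility, consider a pair with at least one isolated vertex, and write $X_i-X_j=t\theta+w$ with $w\perp\theta$. There is $c_3>0$ such that $4\sin^2(t/2)\le t^2-c_3t^4$ for $|t|\le\sqrt d$. Hence
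$$
|v_i-v_j|^2\le\delta^2+4(1+\delta)^2\sin^2(t/2)\le t^2+\delta^2+3\delta t^2-c_3t^4.
$$
If $|t|>2a$, this is at most $t^2$. If $|t|\le2a$, isolation gives $|w|>2a^2$, and the bound is at most $t^2+13c_2a^4\le t^2+|w|^2$. So $v$ is feasible.

We have $(\eta-f^*)\cdot f^*=\lambda$. The dilation at an isolated vertex therefore changes the loss by
$$
|V_i|\big(\delta^2-2\delta(\lambda(X_i)+O(h))\big)\le-c\delta/n.
$$
Also, $L(f^*\circ T)\le J+Ch^2$ by (6) and (8). Thus, conditionally on the vertices,
$$
\mathbb E\widehat J\le L(v\circ T)\le J+Ch^2-cs^2G/n.
$$
When $h>h_0$, the competitor $f^*$ still gives $\mathbb E\widehat J\le J+Ch^2$.

For quasi-uniform vertices, $h^2=o(s^2)$. For random vertices, (9) gives $\mathbb Eh^2=o(s^2)$ and $\mathbb E[G\mathbf 1_{h\le h_0}]\ge cn-1$. Both claims follow. ∎

## Appendix C. Proof of Theorem 3.2 (Quadrature error)

By (5), (6) and (9), it suffices to find $W'$ with $\mathbb EW'\le Cs^2$ such that
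$$
|\mathcal E(f)|\le\tfrac12\mathcal D(f)+W'\qquad\text{for all 1-Lipschitz } f. \tag{13}
$$
We always have $|\mathcal E(f)|\le C$, so we may assume that $n$ is large. Since $n^{-1/d}=s^{2-1/d}$ and $d\ge3$, we then have $b\le s^{3/2}$.

*(i) A dual measure.* Let $\Omega=\mathbb X\times S^{m-1}\times S^{d-1}$. For $\phi\in C^1(\mathbb R^d;\mathbb R^m)$, the function $(x,e,\tau)\mapsto e\cdot\nabla\phi(x)\tau$ on $\Omega$ has supremum norm $\operatorname{lip}(\phi|_{\mathbb X})$. Nonnegativity of $\mathcal D$ and scaling give
$$
\Big|\int g\cdot\phi\Big|\le\operatorname{lip}(\phi|_{\mathbb X})\int g\cdot f^*.
$$
The Hahn–Banach and Riesz theorems provide a measure $\pi$ on $\Omega$, of total variation at most $\int g\cdot f^*$, such that
$$
\int g\cdot\phi\,dx=\int e\cdot\nabla\phi(x)\tau\,d\pi. \tag{14}
$$
We make $\pi$ nonnegative by reflecting its negative part under $e\mapsto-e$. This measure depends neither on $f$ nor on the vertices.

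For 1-Lipschitz $f$, define
$$
q_f(z,e,\tau)=|\nabla f(z)\tau-e|^2+|\nabla f(z)^{\mathsf T}e-\tau|^2\le4\big(1-e\cdot\nabla f(z)\tau\big).
$$
Let $f_R(x)$ be the average of $f$ over $B(x,R)$, which is a $C^1$ map. For every $z$,
$$
\int g\cdot\big(2f-f(\cdot+z)-f(\cdot-z)\big)=\int\big(g(\cdot+z)-g\big)\cdot\big(f(\cdot+z)-f\big)\le|z|^2|Dg|(\mathbb R^d).
$$
Thus $\mathcal D(f_R)\le\mathcal D(f)+CR^2$. Applying (14) to $f_R$ gives
$$
\int\frac1{|B(x,R)|}\int_{B(x,R)}q_f(z,e,\tau)\,dz\,d\pi\le4\mathcal D(f_R)\le4\mathcal D(f)+CR^2. \tag{15}
$$

*(ii) Decomposition into scales.* Fix a smooth radial probability density supported in the unit ball. Let $\rho_k$ be its rescaling to radius $4^{-k}$, and set
$$
F_k=f*\rho_k*\rho_k,\qquad u_k=f*(\rho_{k+1}-\rho_k),\qquad \kappa_k=\rho_{k+1}+\rho_k.
$$
Then $F_{k+1}-F_k=\kappa_k*u_k$. Choose $k_1$ with $2^{-k_1}\le s<2^{1-k_1}$, and let $k_0=\lfloor k_1/2\rfloor$. We have $\|f-F_{k_1}\|_\infty\le2s^2$. On the event $h\le b$, (8) gives $|\mathcal E(F_{k_0})|\le Cb^2/s\le Cs^2$. On that event, therefore,
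$$
|\mathcal E(f)|\le Cs^2+\sum_{k=k_0}^{k_1-1}|\mathcal E(\kappa_k*u_k)|. \tag{16}
$$

Fix $k$ in this sum, and write $r=2^{-k}$, $u=u_k$ and $\kappa=\kappa_k$. Then $s<r\le C\sqrt s$, $|u|\le2r^2$ and $\operatorname{lip}(u)\le2$. We examine these oscillations, of wavelength $r^2$, on cubes of side $r$.

*(iii) An anisotropic energy estimate.* Partition $\mathbb X$ into cubes $Q$ of side $r$, and write $jQ$ for the concentric dilate. Let $\pi_Q$ be the restriction of $\pi$ to $\{x\in\operatorname{int}Q\}$, and put
$$
\lambda_Q=r^{-d}\pi_Q(\Omega),\qquad \Delta_Q=r^{-d}\int\!\!\int_{9Q}q_f(z,e,\tau)\,dz\,d\pi_Q.
$$
By (15) with $R=9\sqrt d\,r$,
$$
\sum_Q\Delta_Q\le C\big(\mathcal D(f)+r^2\big). \tag{17}
$$

Choose a smooth probability density $\chi_Q$ supported in $\operatorname{int}Q$, with $\chi_Q\le Cr^{-d}$ and $|\nabla\chi_Q|\le Cr^{-d-1}$. By (14),
$$
g_Q:=\int g\chi_Q\,dx=\int e\,\big(\tau\cdot\nabla\chi_Q(x)\big)\,d\pi_Q. \tag{18}
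$$
Poincaré's inequality gives $\sum_Q\int_Q|g-g_Q|\le Cr$. If $\lambda_Q=0$, then $g_Q=0$, and we omit $Q$ from the constructions that follow.

Convolution with $\rho_{k+1}-\rho_k$ annihilates affine functions. Applying it to $z\mapsto e\cdot f(z)-\tau\cdot z$ and to $\partial_\tau f-e$, we get for all unit vectors $e,\tau$,
$$
r^{-4}\|e\cdot u\|_{L^2(7Q)}^2+\|\partial_\tau u\|_{L^2(7Q)}^2\le4\int_{9Q}q_f(z,e,\tau)\,dz. \tag{19}
$$
By (18), (19) and Cauchy–Schwarz with respect to $\pi_Q$,
$$
\|g_Q\cdot u\|_{L^2(7Q)}^2\le Cr^{-2d-2}\,(r^d\lambda_Q)\,(r^{d+4}\Delta_Q)=Cr^2\lambda_Q\Delta_Q. \tag{20}
$$
Let $\tau_Q$ be a unit eigenvector of $\int\tau\tau^{\mathsf T}d\pi_Q$ for its largest eigenvalue, which is at least $r^d\lambda_Q/d$. Integrating the second term of (19) gives
$$
\lambda_Q\|\partial_{\tau_Q}u\|_{L^2(7Q)}^2\le C\Delta_Q. \tag{21}
$$

To balance (20) and (21), set $\ell_Q=r\min\{\lambda_Q,1\}$ and
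$$
\|\psi\|_Q^2=\ell_Q^{-1}\|\psi\|_{L^2(\mathbb R^d)}^2+\ell_Q\|\partial_{\tau_Q}\psi\|_{L^2(\mathbb R^d)}^2.
$$
This norm depends neither on $f$ nor on the vertices. Let $\psi_Q=\zeta_Q\,g_Q\cdot u$, where $\zeta_Q$ is a smooth cutoff equal to $1$ on $5Q$, supported in $7Q$, and with gradient at most $C/r$. We claim that
$$
\|\psi_Q\|_Q^2\le Cr\big(\Delta_Q+r^{d+2}\big).
$$
For the first term of the norm, use (20) if $\lambda_Q\le1$, and use $|u|\le2r^2$ otherwise. For the second, use (21). The derivative of the cutoff is controlled by the bound for the first term, because $\ell_Qr^{-2}\le\ell_Q^{-1}$. Summing with (17), we obtain
$$
\sum_Q\|\psi_Q\|_Q^2\le Cr\big(\mathcal D(f)+r^2\big). \tag{22}
$$

*(iv) Mean and variance of the Voronoi weights.* Define the random measure $\nu_Q$ by $\nu_Q(\phi)=\int_Q\phi(Tx)\,dx$. The point $Tx$ has density
$$
z\mapsto n\mu(z)\big(1-\mu(B(x,|x-z|))\big)^{n-1}.
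$$
Suppose that $B(z,2b)\subset Q$. On this ball, $\mu\le\bar\mu:=\mu(z)+2Mb$. Integrating over $x\in B(z,b)$ shows that the density of $\mathbb E\nu_Q$ at $z$ is at least
$$
\frac{\mu(z)}{\bar\mu}\Big(1-\big(1-\bar\mu|B(z,b)|\big)^n\Big)\ge1-Cb.
$$
The measures $\mathbb E\nu_Q$ and $\mathbf 1_Q\,dx$ have equal mass, so
$$
\|\mathbb E\nu_Q-\mathbf 1_Q\,dx\|_{\mathrm{TV}}\le Cbr^{d-1}. \tag{23}
$$

The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E|Z-Z_i|^2$ whenever $Z$ is a square-integrable function of independent variables and $Z_i$ is a function of all but the $i$th. Let $\phi$ be complex-valued with $|\phi|\le1$. Deleting $X_i$ changes $\nu_Q(\phi)$ by at most $2|V_i\cap Q|$. If $Tx=Tx'$, then one of the open balls of radius $|x-x'|/2$ about $x$ and $x'$ contains no vertex. Therefore
$$
\operatorname{Var}\nu_Q(\phi)\le4\int_Q\!\int_Q\mathbb P(Tx=Tx')\,dx\,dx'\le8\int_Q\!\int_Qe^{-cn|x-x'|^d}\,dx\,dx'\le\frac{Cr^d}n. \tag{24}
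$$

With hats denoting Fourier transforms, define
$$
Z_Q^2=\int_{\mathbb R^d}\frac{|\widehat\nu_Q(\xi)-\mathbb E\widehat\nu_Q(\xi)|^2\,|\widehat\kappa(\xi)|^2}{\ell_Q^{-1}+\ell_Q(\xi\cdot\tau_Q)^2}\,d\xi.
$$
Fourier inversion, Cauchy–Schwarz and Plancherel's theorem give
$$
|(\nu_Q-\mathbb E\nu_Q)(\kappa*\psi_Q)|\le CZ_Q\|\psi_Q\|_Q. \tag{25}
$$
We have $|\widehat\kappa(\xi)|\le C(1+r^2|\xi'|)^{-d}$, where $\xi'$ is the component of $\xi$ orthogonal to $\tau_Q$. Moreover, $\int_{\mathbb R}(\ell^{-1}+\ell t^2)^{-1}dt$ is finite and independent of $\ell>0$. Together with (24), this yields
$$
\mathbb EZ_Q^2\le C\,\frac{r^d}n\,r^{-2(d-1)}.
$$
Hence $H_k=(r\sum_QZ_Q^2)^{1/2}$, which does not depend on $f$, satisfies
$$
\mathbb EH_k^2\le Cn^{-1}r^{3-2d}=Cs^2(s/r)^{2d-3}. \tag{26}
$$

*(v) Summation over scales.* On the event $h\le b$ we have $T(Q)\subset3Q$, and $\kappa*\psi_Q=g_Q\cdot(\kappa*u)$ on $3Q$. Replacing $g$ by $g_Q$ on each cube changes $\mathcal E(\kappa*u)$ by at most $Cbr$. The resulting expression is
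$$
\sum_Q(\nu_Q-\mathbf 1_Q\,dx)(\kappa*\psi_Q).
$$
By (23), replacing $\mathbf 1_Q\,dx$ with $\mathbb E\nu_Q$ costs at most $Cr^{-d}\cdot br^{d-1}\cdot r^2=Cbr$. Now (22), (25) and Cauchy–Schwarz give
$$
|\mathcal E(\kappa_k*u_k)|\le Cbr+CH_k\big(\sqrt{\mathcal D(f)}+r\big).
$$
The terms $br$ sum to at most $Cb\sqrt s\le Cs^2$. By (16) and Young's inequality, (13) holds with
$$
W'=C\Big(s^2+\Big(\sum_kH_k\Big)^2+\sum_k2^{-k}H_k+\mathbf 1_{h>b}\Big).
$$
Finally, (26) gives
$$
\sum_k(\mathbb EH_k^2)^{1/2}\le Cs,\qquad \sum_k2^{-k}\,\mathbb EH_k\le Cs^2\sum_{k<k_1}(2^ks)^{d-5/2}\le Cs^2,
$$
where the last step uses $d\ge3$. With (9), we conclude that $\mathbb EW'\le Cs^2$. No constant above depends on $m$. ∎

## Appendix D. Proof of Theorem 3.1 (Sharp optimality gap)

*(i) Sampling error.* Let $S$ be the supremum of $|\widehat L(f\circ T)-L(f\circ T)|$ over 1-Lipschitz $f:\mathbb X\to\mathbb Y$. We bound it by the standard nested-partition argument [6]. Write
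$$
|f(Tx)-y|^2=\Phi(Tx)\cdot\Psi(y),\qquad \Phi=(|f|^2,-2f,1),\quad \Psi(y)=(1,y,|y|^2).
$$
The map $\Phi$ is bounded and $C$-Lipschitz. Telescoping its values at the centers of dyadic cubes gives $\Phi=\sum_{k\ge0}\Phi_k$, where $|\Phi_k|\le C2^{-k}$ and $\Phi_k$ is constant on dyadic cubes of side $2^{-k}$.

Condition on the vertices. For each such cube $Q$, the empirical mean of $\Psi(y)\mathbf 1_{Tx\in Q}$ has expected error at most $C\sqrt{\mu(T^{-1}Q)/N}$ in Euclidean norm. At most $\min\{2^{kd},n\}$ cubes of side $2^{-k}$ contain a vertex. By Cauchy–Schwarz, for $d\ge3$,
$$
\mathbb ES\le C\sum_{k\ge0}2^{-k}\sqrt{\min\{2^{kd},n\}/N}\le Cn^{-1/d}\sqrt{n/N}.
$$

*(ii) Comparison with the minimizer.* For any certified model $f$, Theorem 3.2 and optimality in (2) give
$$
\tfrac12\big(L(f)-J\big)-W\le L(f\circ T)-J\le\widehat J-J+S\le L(f^*\circ T)-J+2S\le W+2S.
$$
Hence $\Gamma^+\le4(W+S)$ and $|\widehat J-J|\le W+S$. Taking expectations proves the theorem. ∎

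## Appendix E. Proof of Theorem 4.1 (Scalar outputs)

Let $f$ be either $f^*$ or a certified model, and put $\gamma=\eta-f$. This function is bounded and $\Lambda$-Lipschitz, with $\Lambda=M+1$. We will prove that
$$
\Big|\int_{\mathbb X}\mu\gamma\,(f\circ T-f)\,dx\Big|\le Ch^2\log^2(1/h). \tag{27}
$$
Expanding the square then gives the same bound for $|L(f\circ T)-L(f)|$. The theorem follows, because every certified $f$ satisfies $L(f\circ T)=\widehat J\le L(f^*\circ T)$ and $J\le L(f)$.

*(i) Comparison with cones.* Define
$$
R(x)=\tfrac1{20}\min\{|\gamma(x)|/\Lambda,\ \operatorname{dist}(x,\partial\mathbb X)\}.
$$
Fix $x_0$ with $R=R(x_0)\ge h$, and write $B_t$ for the open ball of radius $t$ about $x_0$. By symmetry, assume $\gamma(x_0)>0$. Then $B_{8R}\subset\mathbb X$, and $\gamma\ge12\Lambda h$ on this ball. Set
$$
U(x)=\min_{z\in\mathbb X\setminus B_{8R}}\{f(z)+|x-z|\}.
$$
This function is 1-Lipschitz, satisfies $U\ge f$ on $\mathbb X$, and equals $f$ on $\mathbb X\setminus B_{8R}$.

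We claim that $U=f$ at all vertices. For $f=f^*$, the inequality $\mathcal D(U)\ge0$ forces $U=f$ on all of $\mathbb X$. For a certified model, optimality in (2) gives
$$
\sum_i(U-f)(X_i)\int_{V_i}\big(\eta-f(X_i)\big)\,d\mu\le0.
$$
The integrals are positive for $X_i\in B_{8R}$, which proves the claim. In particular, $0\le U-f\le2h$ on $\mathbb X$.

On $B_{4R}$, each cone in the definition of $U$ has Hessian at most $I/(4R)$. So $U-|x-x_0|^2/(8R)$ is concave there, and consequently $|D^2U|(B_{3R})\le CR^{d-1}$.

*(ii) The interpolation error.* For $z\in B_R$, let $p(z)$ be the gradient at $z$ of a cone attaining the minimum. Semiconcavity gives
$$
(p(z)-p(z'))\cdot(z-z')\le|z-z'|^2/(4R).
$$
Thus, for $h\le t\le R$, the map $z\mapsto z-tp(z)$ multiplies distances by at least $1-t/(4R)$. Its image lies in $B_{R+t}$ and has outer measure at least $(1-t/(4R))^d|B_R|$.

At a point $x=z-tp(z)$ of this image, $U(x)=U(z)-t$. Choose a vertex $X_i$ within distance $h$ of $(x+z)/2$. Since $f(X_i)=U(X_i)$,
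$$
f(x)\ge U(z)-|z-X_i|-|X_i-x|\ge U(z)-\sqrt{t^2+4h^2}\ge U(x)-2h^2/t.
$$
It follows that $|\{x\in B_R:U-f>2h^2/t\}|\le CtR^{d-1}$. Integrating over the levels between $2h^2/R$ and $2h$, and bounding the lower levels by $|B_R|$, gives
$$
\int_{B_R}(U-f)\,dx\le Ch^2R^{d-1}\log(1/h). \tag{28}
$$

*(iii) The quadrature error.* For a convex or concave function $V$ on $B(x,2h)$, the interior gradient estimate [13, Section 6.3] states that
$$
\|\nabla V\|_{L^\infty(B(x,h))}\le Ch^{-d-1}\|V\|_{L^1(B(x,2h))}.
$$
Apply it to $U-|\cdot-x_0|^2/(8R)$ minus its best affine approximation in $L^1(B(x,2h))$, and use Poincaré's inequality twice. For almost every $x\in B_R$, this gives
$$
|U(Tx)-U(x)-\nabla U(x)\cdot(Tx-x)|\le Ch^{2-d}|D^2U|(B(x,2h))+Ch^2/R.
$$
The right side has integral at most $Ch^2R^{d-1}$ over $B_R$.

Let $\zeta$ be Lipschitz and supported in $B_R$, with $|\zeta|\le A$ and $|\nabla\zeta|\le A/R$. Then $F=\zeta\nabla U$ has total variation at most $CAR^{d-1}$. Since $f\circ T-f=(U\circ T-U)+(U-f)$, the last estimate, (7) and (28) imply
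$$
\Big|\int\zeta\,(f\circ T-f)\,dx\Big|\le CAR^{d-1}h^2\log(1/h). \tag{29}
$$

*(iv) Summation over balls.* The function $R(\cdot)$ is $1/20$-Lipschitz. A Whitney covering therefore gives balls $B(x_j,R_j)$ of bounded overlap, with $R_j=R(x_j)\ge h$, and functions $\varphi_j\ge0$ supported in them. These satisfy $|\nabla\varphi_j|\le C/R_j$ and $\sum_j\varphi_j\le1$, with equality on $\{R\ge h\}$.

Apply (29) to $\zeta=\mu\gamma\varphi_j$, with $A=C|\gamma(x_j)|$. Both $R$ and $|\gamma|$ vary by bounded factors on each ball, and $|\gamma|/R\le C/\operatorname{dist}(x,\partial\mathbb X)$. Hence
$$
\sum_j|\gamma(x_j)|R_j^{d-1}\le C\int_{\{R\ge h/2\}}\frac{|\gamma|}{R}\,dx\le C\log(1/h).
$$
On $\{R<h\}$, either $|\gamma|\le Ch$ or the point lies within $20h$ of the boundary. Since $|f\circ T-f|\le h$, this set contributes at most $Ch^2$. This proves (27). ∎
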